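\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mmse}{\mathsf{mmse}}

\begin{document}
\title{Minimax redundancy for Markov chains with a one-sided spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tatwawadi, Jiao and Weissman showed that universal compression of a reversible Markov chain on $k$ states needs $\Theta(k^2)$ samples, even if all nontrivial eigenvalues are at most $3/\sqrt k$ in absolute value. We study stationary reversible chains for which only the second largest eigenvalue is bounded, $\lambda_2\le\lambda$, and find phase transitions far below $1/\sqrt k$. As $k\to\infty$, every fixed positive redundancy can be reached with $O(k)$ samples if and only if $\lambda\le k^{-1+o(1)}$. Some finite redundancy can be reached with $O(k)$ samples if and only if $\lambda=O(k^{-2/3})$. For $5k^{-3/4}\le\lambda=o(k^{-2/3})$, the infimum of the redundancies reachable with $O(k)$ samples is exactly one bit per symbol. Finally, for $\lambda\ge1/k$ and target redundancy $\epsilon\le c/\log k$, where $c>0$ is a constant, the sample complexity is $\min\{k^3\lambda^2/\epsilon^3,\,k^2/\epsilon\}$ up to logarithmic factors.
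\end{abstract}

\section{Introduction}

A universal code has to learn its source while compressing it. The cost of this learning is the redundancy, the excess of the expected codelength per symbol over the entropy. For a fixed regular family with $d$ parameters and $n\to\infty$ samples, the redundancy is about $(d\log n)/2n$ \cite{Ris84}. This formula says little when $d$ is comparable to $n$ or larger, as happens for Markov chains on large alphabets.

Non-asymptotic bounds for Markov sources go back to Davisson \cite{Dav83}. Tatwawadi, Jiao and Weissman \cite{TJW18} proved that the redundancy of $k$-state chains vanishes once $n\gg k^2$. They also proved that order $k^2$ samples are necessary for reversible chains whose nontrivial eigenvalues are at most $(2+c)/\sqrt k$ in absolute value, whereas order $k$ samples suffice for i.i.d.\ sources. Han, Jana and Wu \cite{HJW21} established the order $\frac{k^2}{n}\log\frac n{k^2}$ for $n\ge Ck^2$, already for symmetric chains, and related it to prediction.

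These two papers measure mixing by the \emph{absolute} spectral gap. The other standard measure is the ordinary gap $1-\lambda_2$. It governs the lazy and continuous-time versions of a chain and controls the variance of time averages. It is also the assumption under which the entropy rate estimator of \cite{HJL18} is analyzed. Small $\lambda_2$ is a much weaker requirement than near-independence: the walk on a complete bipartite graph has $\lambda_2=0$ and is periodic.

The difference has received much attention in graph theory. Consider the walk on an unweighted regular graph with $k$ vertices. If the edge density is a constant below $1/2$, then $\lambda_2=\Omega(k^{-2/3})$, by work of Balla \cite{Bal21}, Ihringer \cite{Ihr23}, and R\"aty, Sudakov and Tomon \cite{RST23}. If $\lambda_2\le k^{-3/4-c}$ and the graph is dense, then it is close to a complete multipartite graph, by a theorem of Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ25}. The equiangular lines of de Caen \cite{dC00} show that the exponent $3/4$ is sharp there. These results concern the structure of a single unweighted graph. A code has to handle arbitrary weights and stationary distributions, and its redundancy depends on how hard the chains are to tell apart. We know of no earlier answer to the following question.

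\begin{question}
How many samples does universal compression need when only $\lambda_2$ is known to be small?
\end{question}

\section{Preliminaries}

Let $X_1,X_2,\ldots$ be a stationary Markov chain on $[k]$ with transition matrix $K$ and marginal distribution $\pi$. Put $P_{ij}=\pi_iK_{ij}$. The chain is \emph{reversible} if $P$ is symmetric. We discard states with $\pi_i=0$ and write $1=\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $K$ on the remaining states. (Restoring an unused state with row $\pi$ only adds a zero eigenvalue.)

For $\lambda\ge0$, let $\cM(k,\lambda)$ be the class of stationary reversible chains on $[k]$ with $\lambda_2\le\lambda$. It contains all i.i.d.\ sources. Following \cite{TJW18}, define
\[
R_n(k,\lambda)=\inf_L\sup_{\theta\in\cM(k,\lambda)}\frac{\E_\theta L(X^n)-H_\theta(X^n)}n,
\qquad
n^*(k,\lambda,\epsilon)=\min\{n:R_n(k,\lambda)\le\epsilon\},
\]
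where $L$ ranges over the length functions of uniquely decodable codes. When $\lambda=\lambda(k)$ is a function of $k$, its \emph{redundancy floor} is
\[
\epsilon^*=\inf\{\epsilon>0:\ n^*(k,\lambda(k),\epsilon)=O(k)\},\qquad\inf\emptyset=\infty .
\]
This is the part of the redundancy that a linear number of samples cannot remove.

We use two standard bounds. For every prior on $\cM(k,\lambda)$ and every distribution $Q$ on $[k]^n$,
\begin{equation}\label{eq:basic}
I(\theta;X^n)\ \le\ nR_n(k,\lambda)\ \le\ 1+\sup_{\theta\in\cM(k,\lambda)}D(P_{X^n|\theta}\|Q).
\end{equation}
The first is \cite[Lemma 2]{TJW18}, and the second is given by the Shannon code for $Q$. The uniform prior on constant sequences gives
\begin{equation}\label{eq:trivial}
R_n(k,\lambda)\ge(\log k)/n.
\end{equation}

Let $\Pi=\operatorname{diag}(\pi)$. The symmetric matrix $S=\Pi^{-1/2}P\Pi^{-1/2}$ has the same spectrum as $K$ and fixes $\sqrt\pi$. So every chain in $\cM(k,\lambda)$ satisfies
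\begin{equation}\label{eq:psd}
\pi\pi^{\top}+\lambda\Pi-P\succeq0 .
\end{equation}

\subsection*{Notation}
We write $\log=\log_2$, and information is in bits unless nats are specified. The letters $c,C,k_0$ denote positive absolute constants that may change between statements. The Frobenius norm is $\|\cdot\|_F$, the nuclear norm (the sum of the singular values) is $\|\cdot\|_*$, and $x_+=\max\{x,0\}$.

\section{Main Results}

We begin with the lower bounds.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $0<\eta\le1/2$. If $k$ is large enough and $\lambda\ge k^{-1+\eta}$, then
\[
R_n(k,\lambda)\ge\eta^2/18\qquad\text{for all }n\le k^{1+\eta}/128 .
\]
\item[(b)] If $k\ge k_0$, $\lambda\ge1/k$ and $0<\epsilon\le c/\log k$, then
\[
R_n(k,\lambda)>\epsilon\qquad\text{for all }n\le\frac c{\log k}\min\Big\{\frac{k^3\lambda^2}{\epsilon^3},\frac{k^2}\epsilon\Big\}.
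\]
\item[(c)] Fix a power of two $y\ge2$ and constants $C_0,\delta>0$. If $k$ is large enough and $\lambda\ge3(y/k)^{2/3}$, then
\[
R_n(k,\lambda)\ge\log y-\delta\qquad\text{for all }n\le C_0k .
\]
For $y=2$, the weaker assumption $\lambda\ge5k^{-3/4}$ suffices.
\end{enumerate}
\end{theorem}

The upper bounds make no assumption on the stationary distribution.

\begin{theorem}\label{thm:upper}
Let $n\ge k\ge2$ and $\lambda\ge0$.
\begin{enumerate}
\item[(a)] $R_n(k,\lambda)\le C\big(k(1+k\lambda)^2/n\big)^{1/3}$.
\item[(b)] If $1\le s\le\log k$ is an integer and $\lambda\le k^{-1+1/(2s+1)}$, then
\[
R_n(k,\lambda)\le C\Big(\frac1{\sqrt s}+\frac{s^3k}n\Big).
\]
\item[(c)] For $0<\delta\le1$, put $\Delta=3\lambda+3k\lambda^2+k^2\lambda^3/\delta$. Then
\[
R_n(k,\lambda)\le\log\frac{3+\sqrt{1+4\Delta}}2+\delta+\frac kn\log\frac{e(n+k)}k+\frac1n .
\]
\end{enumerate}
\end{theorem}

The theorems are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Together they locate the following transitions.

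\begin{corollary}\label{cor:floor}
Let $\lambda=\lambda(k)$ and $k\to\infty$.
\begin{enumerate}
\item[(i)] $\epsilon^*=0$ if and only if $\lambda\le k^{-1+o(1)}$. If $\lambda=k^{-1+\eta}$ with fixed $0<\eta\le1/3$, then $\eta^2/18\le\epsilon^*\le C\sqrt\eta$.
\item[(ii)] If $5k^{-3/4}\le\lambda=o(k^{-2/3})$, then $\epsilon^*=1$.
\item[(iii)] $\epsilon^*<\infty$ if and only if $\lambda=O(k^{-2/3})$. If $\lambda=ak^{-2/3}$ with fixed $a\ge1$, then $|\epsilon^*-\frac32\log a|\le4$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Theorem~\ref{thm:upper}(b) with $n=s^4k$ gives $\epsilon^*\le2C/\sqrt s$ whenever its hypothesis holds for all large $k$. This covers every fixed $s$ if $\lambda\le k^{-1+o(1)}$. If $\lambda=k^{-1+\eta}$, it covers $s=\lfloor(1/\eta-1)/2\rfloor\ge1/(5\eta)$. Conversely, if $\lambda\ge k^{-1+\eta}$ for infinitely many $k$, Theorem~\ref{thm:lower}(a) gives $\epsilon^*\ge\eta^2/18$.

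(ii) Theorem~\ref{thm:lower}(c) gives $\epsilon^*\ge1$. In Theorem~\ref{thm:upper}(c) we have $\Delta\to0$ for each fixed $\delta$. Taking $n/k$ to be a large constant gives $\epsilon^*\le1+\delta$.

(iii) If $\lambda\le ak^{-2/3}$, Theorem~\ref{thm:upper}(c) with $\delta=1$ gives $\epsilon^*\le1+\log(2+a^{3/2})$. If $\lambda\ge ak^{-2/3}$ for infinitely many $k$, Theorem~\ref{thm:lower}(c) gives $\epsilon^*\ge\log y$ for every power of two $y\le(a/3)^{3/2}$. Hence $\epsilon^*\ge\frac32\log(a/3)-1$. Both claims follow.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=2.2,yscale=1.5]
\draw[<->] (0,2) node[above]{$\epsilon^*$} -- (0,0) -- (4.7,0) node[right]{$\lambda$};
\draw[dotted,thick] (0,0)--(2,1);
\draw[ultra thick] (2,1)--(3,1);
\draw[dashed,thick] (3,0)--(3,2);
\node[left] at (0,1) {$1$ bit};
\node at (3.8,1.5) {$\epsilon^*=\infty$};
\node[below] at (0,0) {$k^{-1}$};
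\node[below] at (2,0) {$5k^{-3/4}$};
\node[below] at (3,0) {$k^{-2/3}$};
\node[below] at (4.2,0) {$k^{-1/2}$};
\end{tikzpicture}
\caption{The redundancy floor, not to scale. On the dotted part we only have bounds.}
\label{fig}
\end{figure}

Figure~\ref{fig} shows the result. These transitions are caused by the negative eigenvalues. If all nontrivial eigenvalues are at most $\lambda$ in absolute value, Jensen's inequality gives $I(X_1;X_2)\le\log\sum_i\lambda_i^2\le\log(1+k\lambda^2)$. A code for i.i.d.\ sources then has floor zero throughout $\lambda=o(k^{-1/2})$; see \eqref{eq:iid} below.

For small $\epsilon$ we can follow the sample complexity all the way from $k$ to $k^2$. Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(a), together with the bound $R_n=O\big(\frac{k^2}n\log(2+\frac n{k^2})\big)$ of \cite[Theorem 2]{TJW18}, give the next corollary.

\begin{corollary}\label{cor:rate}
If $k\ge k_0$, $\lambda\ge1/k$ and $0<\epsilon\le c/\log k$, then
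\[
\frac c{\log k}\min\Big\{\frac{k^3\lambda^2}{\epsilon^3},\frac{k^2}\epsilon\Big\}\le n^*(k,\lambda,\epsilon)\le C\min\Big\{\frac{k^3\lambda^2}{\epsilon^3},\frac{k^2}\epsilon\log\frac1\epsilon\Big\}.
\]
In particular, $n^*(k,k^{-1+\eta},1/\log^2k)=k^{1+2\eta+o(1)}$ for $0\le\eta\le1/2$.
\end{corollary}

These results show how far the lower bound of \cite{TJW18} extends. It applies to $\cM(k,\lambda)$ when $\lambda\ge3/\sqrt k$. By Theorem~\ref{thm:upper}(a), no quadratic lower bound holds for fixed $\epsilon$ when $\lambda=o(k^{-1/2})$, even with the negative eigenvalues left free. A polynomially superlinear lower bound survives for $\lambda=k^{-1+\eta}$ with any fixed $\eta>0$ and small enough fixed $\epsilon$, and it fails for $\lambda\le k^{-1+o(1)}$.

Three points remain open. We do not know the correct power of $\eta$ in Corollary~\ref{cor:floor}(i). We do not know whether the one-bit plateau extends below the scale $k^{-3/4}$. And for $\lambda=k^{-1+\eta}$ with $\eta\le1/2$ and \emph{fixed} $\epsilon<\eta^2/18$, we only place $n^*$ between the orders $k^{1+\eta}$ and $k^{1+2\eta}$.

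\section{Theorem \ref{thm:lower} Proof Roadmap}\label{sec:lower}

As in \cite{TJW18}, we construct a prior and bound $I(\theta;X^n)$ from below. Their prior has independent edge weights, so its spectrum spreads to order $1/\sqrt k$ on both sides of zero. We use instead the negative of a Gram matrix with its diagonal removed. The largest eigenvalue of such a matrix is at most the largest squared length of the vectors, however many vectors there are. The task is to find short vectors that have bounded inner products and contain more randomness than $n$ samples can reveal.

We turn these matrices into chains by a weighted form of the covers of complete graphs associated with equiangular lines \cite{CGSZ16}. Let $\Gamma$ be a power of the group $\mathbb Z_2$, of order $y$, and let $0<\alpha\le1$. For $i,j\in[m]$, let $\nu_{ij}=\nu_{ji}$ be a distribution on $\Gamma$. The \emph{lifted chain} has the states $[m]\times\Gamma$ and a hub $*$, and moves as follows.
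\begin{itemize}
\item From $(i,z)$, with probability $1-\alpha$ it moves to the hub. Otherwise it draws $j$ uniformly from $[m]$, draws $Y\sim\nu_{ij}$, and moves to $(j,z+Y)$.
\item From the hub it moves to a uniform element of $[m]\times\Gamma$.
\end{itemize}
If $\alpha=1$, the hub is omitted. For a nontrivial character $\psi:\Gamma\to\{\pm1\}$, define the symmetric $m\times m$ matrix $A_\psi(i,j)=\sum_z\nu_{ij}(z)\psi(z)$.

\begin{lemma}\label{lem:spec}
The lifted chain is reversible. If $\ell\ge0$ and $A_\psi\preceq\ell I$ for all nontrivial $\psi$, then $\lambda_2\le\alpha\ell/m$.
\end{lemma}

\begin{proof}
Give the hub mass $(1-\alpha)/(2-\alpha)$ and spread the remaining mass uniformly. Detailed balance is then immediate. On functions $f(i)\psi(z)$ that vanish at the hub, $K$ acts as $\alpha A_\psi/m$. It annihilates the functions $f(i)$ that vanish at the hub and have $\sum_if(i)=0$. On the functions constant off the hub, its eigenvalues are $1$ and, if $\alpha<1$, also $\alpha-1$. These subspaces span all functions.
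\end{proof}

Now let $\nu$ depend on a random parameter $\theta$. Write $X_t=(U_t,Z_t)$, with $U_t=*$ at the hub. Call step $t$ \emph{active} if $U_t,U_{t+1}\ne*$, and in that case put $Y_t=Z_{t+1}-Z_t$. The following facts come directly from the definition.
\begin{itemize}
\item[(P1)] The label path $U^n$ is independent of $\theta$. Given the times of the hub visits, the other labels are i.i.d.\ uniform on $[m]$.
\item[(P2)] A step is active with probability $\alpha/(2-\alpha)$. Given that step $t$ is active, each earlier step is active with probability at most $\alpha$, by reversibility.
\item[(P3)] Given $\theta$ and $U^n$, the increments at active steps are independent, with laws $\nu_{U_tU_{t+1}}$. The values of $Z$ at time $1$ and just after hub visits are independent uniform noise.
\end{itemize}
Let $\E_t$ denote expectation given that step $t$ is active. The next lemma allows us to reveal most of $\theta$ before predicting each increment.

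\begin{lemma}\label{lem:genie}
Let $W_t$ be any function of $(\theta,U_t)$. Put $\cF_t=\sigma(X^t,U_{t+1},W_t)$ and $\hat\nu_t=\E_t[\nu_{U_tU_{t+1}}|\cF_t]$. Then
\[
I(\theta;X^n)\ge\frac\alpha{2-\alpha}\sum_{t=1}^{n-1}\E_t\,D(\nu_{U_tU_{t+1}}\|\hat\nu_t).
\]
\end{lemma}

\begin{proof}
By (P1) and (P3), the term $I(\theta;X_{t+1}|X^t)$ of the chain rule equals $\alpha/(2-\alpha)$ times
\[
H(Y_t|X^t,U_{t+1},\text{step $t$ active})-\E_tH(\nu_{U_tU_{t+1}}).
\]
Conditioning also on $W_t$ lowers the first entropy to $\E_tH(\hat\nu_t)$. The resulting difference is the stated divergence.
\end{proof}

\subsection{Prior Construction}

\paragraph{Random signs.}
Let $T_1,\ldots,T_m\subset[r]$ be sets of size $q$. Suppose that each point lies in exactly $mq/r$ of them, and that $|T_i\cap T_j|\le d$ for $i\ne j$. Let $v_i\in\mathbb R^r$ have uniform random signs on $T_i$ and zeros elsewhere, with all signs independent, and let $\theta=(v_1,\ldots,v_m)$. For $\kappa>0$, put
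\[
G_{ij}=\kappa\langle v_i,v_j\rangle\quad(i\ne j),\qquad G_{ii}=0,\qquad\sigma^2=\kappa^2q^2/r .
\]
Let $\tilde G_{ij}$ be $G_{ij}$ clipped to $[-1,1]$. Take $\Gamma=\mathbb Z_2$ and $\nu_{ij}(1)=(1+\tilde G_{ij})/2$. If no entry is clipped, then $A_\psi=-G=\kappa qI-\kappa(\langle v_i,v_j\rangle)_{i,j}\preceq\kappa qI$. Lemma~\ref{lem:spec} then gives
\begin{equation}\label{eq:signspec}
\lambda_2\le\alpha\kappa q/m .
\end{equation}

We reveal $W_t=(v_j)_{j\ne U_t}$ and write $\mmse_t(V)=\E_t(V-\E_t[V|\cF_t])^2$. Lemma~\ref{lem:genie} and Pinsker's inequality give
\begin{equation}\label{eq:signinfo}
I(\theta;X^n)\ge\frac\alpha{2(2-\alpha)}\sum_{t=1}^{n-1}\mmse_t(\tilde G_{U_tU_{t+1}}).
\end{equation}
The next lemma, proved in Appendix~\ref{app:signs}, says that a short sample leaves most of the variance unexplained.

\begin{lemma}\label{lem:signs}
Let $N=1+2\alpha n/m$ and suppose that
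\begin{equation}\label{eq:budget}
\frac r{qm}+\frac{2\sigma^2N}q+\frac{rdN}{q^2m}\le\frac12 .
\end{equation}
Then $\mmse_t(G_{U_tU_{t+1}})\ge\sigma^2/2$ for all $t<n$.
\end{lemma}

\paragraph{Randomly permuted bases.}
To lose a full bit or more per symbol, we make the increments deterministic functions of $\theta$ and the labels.

\begin{definition}
A \emph{$(b,r,y)$-system} consists of a partition of $[m]$, $m=br$, into $b$ blocks of size $r$, and elements $\phi(i,j)=\phi(j,i)\in\Gamma$ for $i,j$ in different blocks, where $|\Gamma|=y$. We require that for each nontrivial character $\psi$ there are vectors $v_i^\psi\in\mathbb R^r$ such that each block is an orthonormal basis, and
\[
\sqrt r\,\langle v_i^\psi,v_j^\psi\rangle=-\psi(\phi(i,j))\qquad\text{for $i,j$ in different blocks.}
\]
\end{definition}

\begin{lemma}\label{lem:exist}
A $(b,r,y)$-system exists in each of the following cases.
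\begin{enumerate}
\item[(i)] $y=2$, $r\ge4$ is a power of four, and $b\le r/2$.
\item[(ii)] $y$ and $q$ are powers of two with $2\le y\le q$, $r=q^2$, and $b\le q$.
\end{enumerate}
\end{lemma}

Given such a system, let $\theta$ permute each block uniformly at random, independently of the other blocks. Take $\alpha=1$. Let $\nu_{ij}$ be the point mass at $\phi(\theta(i),\theta(j))$ if $i,j$ are in different blocks, and uniform otherwise. Then $A_\psi=\sqrt r\,(I-(\langle v^\psi_{\theta(i)},v^\psi_{\theta(j)}\rangle)_{i,j})\preceq\sqrt rI$, so
\begin{equation}\label{eq:basespec}
\lambda_2\le\sqrt r/m .
\end{equation}

\begin{lemma}\label{lem:bases}
Under this prior,
\[
I(\theta;X^n)\ge(n-1)\Big(1-\frac1b\Big)\Big(\log y-2y\,\frac{3+(1+2n/m)\log y}{\log r}\Big).
\]
\end{lemma}

Lemmas~\ref{lem:exist} and~\ref{lem:bases} are proved in Appendix~\ref{app:bases}.

\subsection{Proof of Theorem \ref{thm:lower}}

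\paragraph{Part (a).}
We put random signs on graphs of polynomials, the supports used in DeVore's incoherent matrices \cite{DeV07}. Let $d=\lceil1/\eta\rceil\ge2$. Let $q$ be the power of two in $(k^\eta/8,k^\eta/4]$, and let $m$ be the largest multiple of $q$ with $2m\le k$. For large $k$ we have $k/4\le m\le q^{d+1}$.

Choose $m$ polynomials of degree at most $d$ over $\F_q$ that form a union of cosets of the constant polynomials. Let the $T_i$ be their graphs in $\F_q^2$, so that $r=q^2$. Each point lies on one graph from each coset, and two graphs share at most $d$ points.

Take $\alpha=1$ and $\kappa=\sigma=1/d$. No entry is clipped, and \eqref{eq:signspec} gives $\lambda_2\le q/m\le k^{-1+\eta}$. If $n\le k^{1+\eta}/128$, then $N\le1+q/2$. The left side of \eqref{eq:budget} is therefore
\[
\frac qm+\frac{2N}{d^2q}+\frac{dN}m\le\frac14+o(1).
\]
For $n\ge2$, Lemma~\ref{lem:signs} and \eqref{eq:signinfo} give $R_n\ge\frac{n-1}{4nd^2}\ge\frac1{8d^2}\ge\frac{\eta^2}{18}$, because $d\le3/(2\eta)$. For $n=1$, use \eqref{eq:trivial}.

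\paragraph{Part (b).}
By \eqref{eq:trivial} we may assume $n\ge1/\epsilon$. Take all $T_i=[r]$, so that $q=d=r$, and set
\[
m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad\sigma^2=\frac1{16\ln k},\qquad\alpha=\frac{128\epsilon}{\sigma^2},\qquad r=\Big\lfloor\Big(\frac{\lambda m}{\alpha\sigma}\Big)^2\Big\rfloor,\qquad\kappa=\frac\sigma{\sqrt r}.
\]
For small $c$ and large $k$, we have $\alpha\le1$ and $r\ge1$. In particular, $r\ge\frac12(\lambda m/(\alpha\sigma))^2$. Let $\mathcal E$ be the event that some entry is clipped. Outside $\mathcal E$, the chain lies in $\cM(k,\lambda)$ by \eqref{eq:signspec}.

The left side of \eqref{eq:budget} is at most
\[
\frac2m+2\sigma^2+\frac{8\sigma^4\alpha^3n}{\lambda^2m^3}+\frac{2\alpha n}{m^2}
\le o(1)+Cn\log k\Big(\frac{\epsilon^3}{k^3\lambda^2}+\frac\epsilon{k^2}\Big).
\]
This is at most $1/2$ in the stated range of $n$, if $c$ is small.

Hoeffding's inequality gives $\Pr(|G_{ij}|>1+u)\le2k^{-8}e^{-u^2/(2\sigma^2)}$ for $u\ge0$. Hence $\Pr(\mathcal E)\le k^{-6}$ and $\E(G_{ij}-\tilde G_{ij})^2\le4\sigma^2k^{-8}$. The map $V\mapsto V-\E_t[V|\cF_t]$ is a linear contraction of $L^2$. So Lemma~\ref{lem:signs} yields
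\[
\mmse_t(\tilde G_{U_tU_{t+1}})\ge\big(\sigma/\sqrt2-2\sigma k^{-4}\big)^2\ge\sigma^2/4 .
\]
By \eqref{eq:signinfo}, $I(\theta;X^n)\ge\alpha\sigma^2n/32=4\epsilon n$.

It remains to remove $\mathcal E$. Given $\mathcal E^c$, the mutual information is at most $nR_n$ by \eqref{eq:basic}. Given $\mathcal E$, it is at most $\alpha n$, since only active steps are informative and each carries at most one bit. Therefore
\[
4\epsilon n\le I(\theta;X^n)\le1+nR_n+k^{-6}\alpha n\le nR_n+2\epsilon n .
\]
Thus $R_n\ge2\epsilon$.

\paragraph{Part (c).}
Let $q$ be the power of two in $[(k/y)^{1/3},2(k/y)^{1/3})$. Put $r=q^2$ and $b=\lfloor k/(yr)\rfloor\le q$. Lemma~\ref{lem:exist}(ii) applies for large $k$. The chain uses $my\le k$ states and $m=(1-o(1))k/y$. So \eqref{eq:basespec} gives $\lambda_2\le(2+o(1))(y/k)^{2/3}$.

For $y=2$ we may instead let $r$ be the power of four in $[\sqrt k,4\sqrt k)$, put $b=\lfloor k/(2r)\rfloor\le r/2$, and use Lemma~\ref{lem:exist}(i). Then $\lambda_2\le(4+o(1))k^{-3/4}$.

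In both cases $b,r\to\infty$, and $n/m$ is bounded for $n\le C_0k$. Lemma~\ref{lem:bases} gives $R_n\ge\log y-o(1)$ uniformly over $\log k/\log y\le n\le C_0k$. Smaller $n$ are covered by \eqref{eq:trivial}. \qed

\section{Theorem \ref{thm:upper} Proof}\label{sec:upper}

Parts (a) and (b) use one code. It covers a nuclear norm ball, an idea familiar from matrix completion \cite{DPBW14}. To handle rare states, we normalize by a rounded version of $\pi$:
\[
\mu_i=\lceil k\pi_i\rceil/k,\qquad M=\operatorname{diag}(\mu),\qquad B=M^{-1/2}PM^{-1/2}.
\]
On the support of $\pi$ we have $\mu_i\ge\max\{\pi_i,1/k\}$. Also $1\le\sum_i\mu_i\le2$, so there are at most $\binom{3k}k\le8^k$ possible vectors $\mu$. When needed, we extend $B$ by zeros to a $k\times k$ matrix.

\begin{lemma}\label{lem:code}
Suppose that for every chain in $\cM(k,\lambda)$ there is a matrix $B'$ with $\|B-B'\|_F\le\delta$ and $\|B'\|_*\le\rho$. Then
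\[
R_n(k,\lambda)\le C\Big(\delta+\frac kn\Big(1+\frac{\rho^2}{\delta^2}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Sudakov's inequality states that a bounded subset $\mathcal S$ of a Euclidean space has a $\delta$-net of cardinality at most $\exp(Cw^2/\delta^2)$, where $w=\E\sup_{x\in\mathcal S}\langle\xi,x\rangle$ and $\xi$ is standard Gaussian. A $k\times k$ standard Gaussian matrix has expected operator norm at most $2\sqrt k$. Both facts are in \cite[Chapter 7]{Ver18}. By duality of the nuclear and operator norms, the ball $\{\|B'\|_*\le\rho\}$ has a $\delta$-net of cardinality at most $\exp(Ck\rho^2/\delta^2)$.

For each possible $\mu$ and each net point $\hat B$, put
\[
Q_{ij}=\sqrt{\mu_i\mu_j}\,(\hat B_{ij})_++\delta\mu_i\mu_j .
\]
Form the Markov law with a uniform initial state and transition probabilities $Q_{ij}/\sum_{j'}Q_{ij'}$, defined arbitrarily when $\mu_i=0$. We code with the uniform mixture of these laws.

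For a given chain, take its own $\mu$ and a net point with $\|B-\hat B\|_F\le2\delta$. Let $|Q|=\sum_{i,j}Q_{ij}$. By the chain rule, the divergence per transition is at most $D(P\,\|\,Q/|Q|)$. In nats, using $\ln x\le x-1$ twice, this is
\begin{align*}
\sum_{i,j}P_{ij}\ln\frac{P_{ij}}{Q_{ij}}+\ln|Q|
&\le\sum_{i,j}\frac{(P_{ij}-Q_{ij})^2}{Q_{ij}}\\
&\le\frac2\delta\|B-\hat B\|_F^2+2\delta\sum_{i,j}\mu_i\mu_j\le16\delta .
\end{align*}
The sums run over the support of $\pi$, and we used $B_{ij}\ge0$. The initial state and the mixture weight cost at most $\log k+3k+Ck\rho^2/\delta^2$ bits. Now apply \eqref{eq:basic}.
\end{proof}

\paragraph{Part (a).}
The positive eigenvalues of $S$ sum to at most $1+k\lambda$. Since $\operatorname{tr}S=\sum_iK_{ii}\ge0$, it follows that $\|S\|_*\le2(1+k\lambda)$. The matrix $B$ is obtained by multiplying $S$ on both sides by the contraction $(\Pi M^{-1})^{1/2}$. So $\|B\|_*\le\rho:=2(1+k\lambda)$. Apply Lemma~\ref{lem:code} with $\delta=(k\rho^2/n)^{1/3}\ge k/n$.

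\paragraph{Part (b).}
Here we use the nonnegativity of all the transition probabilities, and not only of the diagonal ones. For a matrix $g$, write $\|g\|_p^p=\sum_{i,j}\mu_i\mu_j|g_{ij}|^p$. The following inequality, of the same type as Welch's bound \cite{Wel74}, is proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Let $g\succeq0$ and $\|g\|_{2s}\le8$. Then the eigenvalues $\beta_a$ of $M^{1/2}gM^{1/2}$ satisfy
\[
\sum_{a:\,\beta_a\le1/s}\beta_a^2\le\frac{700}s .
\]
\end{lemma}

Take $g=M^{-1}(\pi\pi^\top+\lambda\Pi-P)M^{-1}$, which is positive semidefinite by \eqref{eq:psd}. Since $P_{ij}\ge0$, we have $g_{ij}\le1$ for $i\ne j$, and $g_{ii}\le1+\lambda/\mu_i$.

Let $p=2s+1$. The Schur product theorem gives $\sum\mu_i\mu_jg_{ij}^p\ge0$. As $p$ is odd, the negative entries contribute no more to $\|g\|_p^p$ than the positive ones. Using $\mu_i\ge1/k$ and $\lambda^pk^{p-1}\le1$, we obtain
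\[
\|g\|_p^p\le2\Big(4+\sum_i\mu_i^2\Big(1+\frac\lambda{\mu_i}\Big)^p\Big)\le8+2^p(4+\lambda^pk^{p-1})\le4^p .
\]
The weights $\mu_i\mu_j$ have total mass at most $4$. So H\"older's inequality gives $\|g\|_{2s}\le8$ and $\sum_a\beta_a^2=\|g\|_2^2\le64$.

Now write
\[
B=M^{-1/2}\pi\pi^\top M^{-1/2}+\lambda\Pi M^{-1}-M^{1/2}gM^{1/2}.
\]
The first term has nuclear norm $\sum_i\pi_i^2/\mu_i\le1$. The second has Frobenius norm at most $\lambda\sqrt k\le k^{-1/6}\le C/\sqrt s$. In the third, the part with eigenvalues above $1/s$ has nuclear norm at most $s\sum_a\beta_a^2\le64s$. The remaining part has Frobenius norm at most $\sqrt{700/s}$ by Lemma~\ref{lem:tail}. Apply Lemma~\ref{lem:code} with $\rho=65s$ and $\delta=C/\sqrt s$.

\paragraph{Part (c).}
This time the code ignores the memory of the source. Let $Q$ pick a type uniformly and then a sequence of that type uniformly. Then $Q(x^n)\ge\pi^{\otimes n}(x^n)/\binom{n+k-1}{k-1}$ for every $\pi$. Since $D(P_{X^n}\|\pi^{\otimes n})=(n-1)I(X_1;X_2)$, the bound \eqref{eq:basic} gives
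\begin{equation}\label{eq:iid}
R_n\le\sup I(X_1;X_2)+\frac kn\log\frac{e(n+k)}k+\frac1n ,
\end{equation}
where the supremum is over the class. It remains to bound the mutual information. The argument is a weighted version of the Krein-type inequalities for graphs in \cite{Ihr23,RST23}.

\begin{lemma}\label{lem:cubic}
Let $u=(3+\sqrt{1+4\Delta})/2$. Every chain in $\cM(k,\lambda)$ satisfies $I(X_1;X_2)\le\log u+\delta$.
\end{lemma}

\begin{proof}
Put
\[
F_{ij}=\frac{P_{ij}}{\pi_i\pi_j},\qquad\ell_i=\frac\lambda{\pi_i},\qquad h_i=\min\Big\{1,\sqrt{k\pi_i/\delta}\Big\},\qquad w_i=\pi_ih_i .
\]
By \eqref{eq:psd}, the matrix with entries $1-F_{ij}+\ell_i\mathbf 1\{i=j\}$ is positive semidefinite. So is its entrywise cube.

The number $x=1-F_{ii}$ lies in $[-\ell_i,1]$. The function $(x+\ell_i)^3-x^3$ is convex in $x$, so checking the two endpoints bounds it by $3\ell_i+3\ell_i^2+\ell_i^3$. Testing the entrywise cube against $w$ now gives
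\begin{equation}\label{eq:cubic}
\sum_{i,j}w_iw_j(F_{ij}-1)^3\le\sum_iw_i^2(3\ell_i+3\ell_i^2+\ell_i^3)\le3\lambda+3k\lambda^2+\frac{k^2\lambda^3}\delta=\Delta .
\end{equation}

For $F\ge0$ we have
\[
(F-1)^3=F(F-u)^2+(2u-3)F^2-(u^2-3)F-1\ge(2u-3)F^2-(u^2-3)F-1 .
\]
Note that $u\ge2$ and $\Delta=(u-1)(u-2)$. Also $\sum w_iw_jF_{ij}\le1$ and $\sum w_iw_j\le1$. Hence \eqref{eq:cubic} implies
\[
(2u-3)\sum_{i,j}w_iw_jF_{ij}^2\le\Delta+u^2-2=(2u-3)u .
\]
Finally, Jensen's inequality gives
\begin{align*}
I(X_1;X_2)&=\sum_{i,j}P_{ij}\log(h_ih_jF_{ij})+2\sum_i\pi_i\log\frac1{h_i}\\
&\le\log\sum_{i,j}w_iw_jF_{ij}^2+\sum_{i:\,k\pi_i<\delta}\pi_i\log\frac\delta{k\pi_i}\le\log u+\delta ,
\end{align*}
because each term of the last sum is at most $(\delta/k)(\log e)/e$.
\end{proof}

Lemma~\ref{lem:cubic} and \eqref{eq:iid} prove part (c). \qed

\appendix

\section{Proof of Lemma \ref{lem:signs}}\label{app:signs}

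Condition throughout on step $t$ being active, and write $i=U_t$ and $J=U_{t+1}$. The label $J$ is uniform and independent of $(\theta,X^t)$. We have $\E G_{ij}^2=\kappa^2|T_i\cap T_j|$ for $j\ne i$, and $\sum_j|T_i\cap T_j|=mq^2/r$. Hence
\begin{equation}\label{eq:var}
\E_tG_{iJ}^2=\sigma^2\Big(1-\frac r{qm}\Big)\le\sigma^2 .
\end{equation}

We first bound what the past reveals about $v_i$. Call an earlier step \emph{relevant} if it is active and joins the label $i$ to a different label. Let $\mathcal N$ be the set of these other labels. By (P1) and (P2), each step $t'\le t-2$ is relevant with probability at most $2\alpha/m$. Allowing one more for step $t-1$, we get $\E_t|\mathcal N|\le N$.

Given the label path and $W_t$, only the relevant increments depend on $v_i$. The divergence of $\nu_{jj'}$ from the uniform distribution is at most $\tilde G_{jj'}^2\le G_{jj'}^2$ nats. So the conditional information that these increments carry about $v_i$ is at most
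\[
\sum_{t'<t}\E_t\big[\mathbf 1\{t'\text{ relevant}\}\,G_{U_{t'}U_{t'+1}}^2\big]\le n\cdot\frac{2\alpha}m\sigma^2+\sigma^2=\sigma^2N\quad\text{nats}.
\]
Here we used that $U_t$ is independent of $(\theta,U_{t'},U_{t'+1})$ for $t'\le t-2$, once the hub times are given.

Let $\hat v=\E_t[v_i|\cF_t]$. The signs of $v_i$ are independent, so the amounts of information about the individual signs sum to at most the information about $v_i$. Pinsker's inequality for each sign then gives
\begin{equation}\label{eq:vhat}
\E_t|\hat v|^2\le2\sigma^2N .
\end{equation}
The vector $\hat v$ is a function of $U^t$, the relevant increments and $(v_j)_{j\in\mathcal N}$.

Now let $\hat G=\E_t[G_{iJ}|\cF_t]$. It equals $0$ if $J=i$, and $\kappa\langle\hat v,v_J\rangle$ otherwise. We treat two cases.

If $J\notin\mathcal N\cup\{i\}$, then $v_J$ is independent of $\hat v$ given the label path. Averaging over its signs turns $\hat G^2$ into $\kappa^2\sum_{a\in T_J}\hat v_a^2$. Each point $a$ lies in $T_J$ with probability $q/r$. By \eqref{eq:vhat}, this case contributes at most
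\[
\kappa^2\,\frac qr\cdot2\sigma^2N=\sigma^2\,\frac{2\sigma^2N}q
\]
to $\E_t\hat G^2$.

The event $J\in\mathcal N$ depends only on the label path and has probability at most $N/m$. By Jensen's inequality, it contributes at most
\[
\E_t\big[G_{iJ}^2\mathbf 1\{J\in\mathcal N\}\big]\le\kappa^2d\,\frac Nm=\sigma^2\,\frac{rdN}{q^2m}.
\]
Since $\mmse_t(G_{iJ})=\E_tG_{iJ}^2-\E_t\hat G^2$, the lemma follows from \eqref{eq:var} and \eqref{eq:budget}. \qed

\section{Proofs of Lemmas \ref{lem:exist} and \ref{lem:bases}}\label{app:bases}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
(i) If $r$ is a power of four, the Kerdock construction gives $r/2+1$ orthonormal bases of $\mathbb R^r$ such that vectors from different bases have inner product $\pm1/\sqrt r$ \cite{CCKS97}. Keep $b$ of them, and let $\phi(i,j)=1$ if the inner product is positive and $\phi(i,j)=0$ otherwise.

(ii) We use quadratic phases, as in the standard construction of mutually unbiased bases \cite{WF89}. The choice of the norm form produces the required minus sign. For $\xi,w\in\F_{q^2}$, let
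\[
\mathrm N(\xi)=\xi^{q+1}\in\F_q,\qquad\mathrm T(\xi,w)=\xi w^q+\xi^qw\in\F_q .
\]
Let $\Gamma$ be a quotient of $(\F_q,+)$ of order $y$. A nontrivial character $\psi$ of $\Gamma$ is then also a nontrivial character of $\F_q$. For $x\in\F_q$ and $w\in\F_{q^2}$, define a unit vector indexed by $\xi\in\F_{q^2}$:
\[
v^\psi_{x,w}(\xi)=q^{-1}\psi\big(x\mathrm N(\xi)+\mathrm T(\xi,w)\big).
\]
With $a=x+x'$ and $z=w+w'$,
\[
\langle v^\psi_{x,w},v^\psi_{x',w'}\rangle=q^{-2}\sum_\xi\psi\big(a\mathrm N(\xi)+\mathrm T(\xi,z)\big).
\]
If $a=0$ and $z\ne0$, the sum vanishes, because $\mathrm T(\cdot,z)$ is additive and onto $\F_q$. So each value of $x$ gives an orthonormal basis.

If $a\ne0$, then in characteristic two
\[
a\mathrm N(\xi)+\mathrm T(\xi,z)=a\mathrm N(\xi+z/a)+\mathrm N(z)/a .
\]
The norm takes each nonzero value $q+1$ times, so $\sum_\xi\psi(a\mathrm N(\xi))=1-(q+1)=-q$. The inner product is therefore $-\psi(\mathrm N(z)/a)/q$. Keep $b$ values of $x$, and let $\phi$ be the image of $\mathrm N(z)/a$ in $\Gamma$.
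\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bases}]
Fix $t$ and condition on the block $\mathcal B$ that contains $U_t$. Let $W_t$ be the restriction of $\theta$ to the other blocks. Let $p=(p_a)_{a\in\mathcal B}$ be the conditional law of $\theta(U_t)$ given $\cF_t$. It does not depend on $U_{t+1}$.

We first show that $p$ is spread out. Let $V=(U^{t-1},Y^{t-2},W_t)$. Among the first $t-2$ steps, the expected number that touch $\mathcal B$ is at most $2n/b$. Each carries at most $\log y$ bits about $\theta|_{\mathcal B}$, and the other steps carry none. By subadditivity of entropy,
\[
\frac1r\sum_{i\in\mathcal B}H(\theta(i)|V)\ge\frac1r\Big(\log r!-\frac{2n}b\log y\Big)\ge\log r-\log e-\frac{2n}m\log y .
\]
The label $U_t$ is uniform on $\mathcal B$ and independent of $(\theta,V)$. So the left side equals $H(\theta(U_t)|V,U_t)$. The only further information about $\theta$ in $\cF_t$ is $Y_{t-1}$, which lowers this entropy by at most $\log y$. Since $H(p)\le1+(1-\max_ap_a)\log r$, we conclude that
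\begin{equation}\label{eq:spread}
\E_t\sum_ap_a^2\le\E_t\max_ap_a\le\frac{3+(1+2n/m)\log y}{\log r}.
\end{equation}

With probability $1-1/b$, the label $U_{t+1}$ falls in another block. Condition on that block. Then $j=\theta(U_{t+1})$ is $\cF_t$-measurable, uniform on the block, and independent of $p$. By Parseval's identity on $\Gamma$, the $\chi^2$-divergence of $\hat\nu_t$ from the uniform distribution is
\[
\sum_{\psi\ne1}\Big(\sum_ap_a\psi(\phi(a,j))\Big)^2=\sum_{\psi\ne1}r\Big\langle\sum_ap_av_a^\psi,\ v_j^\psi\Big\rangle^2 .
\]
Both blocks are orthonormal bases, so the average of this expression over $j$ is $(y-1)\sum_ap_a^2$.

On this event $\nu_{U_tU_{t+1}}$ is a point mass, so the expected divergence in Lemma~\ref{lem:genie} equals the expectation of $H(\hat\nu_t)$. This entropy is at least $\log y$ minus $\log e$ times the $\chi^2$-divergence above. Hence
\[
\E_tD(\nu_{U_tU_{t+1}}\|\hat\nu_t)\ge\Big(1-\frac1b\Big)\Big(\log y-2y\,\E_t\sum_ap_a^2\Big).
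\]
Lemma~\ref{lem:genie} and \eqref{eq:spread} finish the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

Write $g_{ij}=\langle v_i,v_j\rangle$ and $\Sigma=\sum_i\mu_iv_iv_i^\top$. The nonzero eigenvalues of $\Sigma$ are the nonzero $\beta_a$. Let $\Sigma_0$ be the spectral part of $\Sigma$ with eigenvalues at most $1/s$. The quantity to be bounded is
\[
x=\operatorname{tr}\Sigma_0^2=\operatorname{tr}(\Sigma_0\Sigma)=\sum_i\mu_i\,v_i^\top\Sigma_0v_i .
\]

Let $\xi,\xi'$ be independent centered Gaussian vectors with covariance $\Sigma_0$, and let $\omega=(2s-1)!!\ge s!\ge(s/e)^s$. Jensen's inequality, with $\sum_i\mu_i\le2$, and then the Cauchy--Schwarz inequality for tensors give
\begin{equation}\label{eq:tensor}
\omega\Big(\frac x2\Big)^s\le\omega\sum_i\mu_i(v_i^\top\Sigma_0v_i)^s
=\Big\langle\E\,\xi^{\otimes2s},\sum_i\mu_iv_i^{\otimes2s}\Big\rangle
\le\big(\E\langle\xi,\xi'\rangle^{2s}\big)^{1/2}\,\|g\|_{2s}^s .
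\end{equation}

Integrating out $\xi'$ gives $\E\langle\xi,\xi'\rangle^{2s}=\omega\,\E V^s$, where
\[
V=\xi^\top\Sigma_0\xi=\sum_{a:\,\beta_a\le1/s}\beta_a^2\zeta_a^2
\]
and the $\zeta_a$ are independent standard Gaussians. We have $\E V=x$. For $1\le j<s$, Gaussian integration by parts yields
\[
\E V^{j+1}=x\,\E V^j+2j\,\E\Big[V^{j-1}\sum_{a:\,\beta_a\le1/s}\beta_a^4\zeta_a^2\Big]\le\Big(x+\frac2s\Big)\E V^j .
\]
Thus $\E V^s\le(x+2/s)^s$. Squaring \eqref{eq:tensor} and taking $s$-th roots, we obtain
\[
x^2\le\frac{256}{\omega^{1/s}}\Big(x+\frac2s\Big)\le\frac{256e}s\Big(x+\frac2s\Big).
\]
Hence $sx\le256e+2<700$. \qed

\end{document}
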